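# A Strongly Convergent Hybrid Method for Monotone Lipschitz Split Variational Inequalities with an Order-Optimal Deterministic Trade-off between Linear and Nonlinear Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite families of split variational inequalities with monotone Lipschitz operators in real Hilbert spaces, including generalized split feasibility problems. We assume that a solution exists and that the singular values of the linear map are bounded by a known positive nonincreasing sequence $s(k)$ with $s(k)\le b\,s(2k)$. A constant sequence is allowed. We construct a hybrid method that converges strongly to the solution nearest to the starting point. With $n_A$ applications of the linear map or its adjoint, $n_F$ evaluations of the operators in the range space and $n_B$ evaluations of those in the domain space, it reaches a residual of order

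$$\frac{s(n_A)}{n_A}+\frac{s(\min\{n_A,n_F\})}{\sqrt{n_F}}+\frac{s(1)}{\sqrt{n_B}}$$

times the initial distance to the solution set. In infinite dimensions, no deterministic method has a better worst-case order, whatever the three budgets. Only evaluations are counted; the method also computes barycenters of finite-dimensional log-concave measures. Applications to equilibrium and minimization problems are given.

**Keywords.** Hybrid method; Monotone mappings; Oracle complexity; Singular values; Split variational inequalities; Strong convergence.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J25, 65K15, 90C60.

## 1. INTRODUCTION

Let $M_i$, $i=1,\dots,N_1$, and $Q_j$, $j=1,\dots,N_2$, be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, respectively. Let $B_i:M_i\to H_1$ and $F_j:Q_j\to H_2$ be monotone and $L$-Lipschitz, and let $A:H_1\to H_2$ be bounded and linear. We write $VI(K,G)=\{x\in K:\langle Gx,u-x\rangle\ge0\ \ \forall u\in K\}$. The common split variational inequality problem (CSSVIP) asks for a point of

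$$\mathcal D=\Big\{x\in\bigcap_{i=1}^{N_1}VI(M_i,B_i):\ Ax\in\bigcap_{j=1}^{N_2}VI(Q_j,F_j)\Big\}.\tag{1.1}$$

When all $B_i$ and $F_j$ vanish, this is the multiple-sets split feasibility problem. When $Q_j=H_2$ and $F_j=\frac L2(I-T_j)$ with $T_j$ nonexpansive, $VI(Q_j,F_j)$ is the fixed point set of $T_j$. This case is the generalized split feasibility problem (GSFP).

In 1976, Korpelevich [15] introduced the extragradient method for a single monotone variational inequality. Split feasibility problems go back to Censor and Elfving [4], and split variational inequalities to Censor, Gibali and Reich [5]. In 2017, Tian and Jiang [24] obtained a weakly convergent extragradient method for the GSFP with one operator in each space. In 2019, Chidume and Nnakwe [6] treated $N_1=N_2=N$ by the scheme

$$\begin{cases}
y_n^i=P_{M_i}(v_n-\lambda A^*(I-T_i)Av_n),\\
u_n^i=P_{M_i}(y_n^i-\delta B_iy_n^i),\qquad t_n^i=P_{M_i}(y_n^i-\delta B_iu_n^i),\\
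C_n=\{z:\|t_n^i-z\|\le\|v_n-z\|,\ i=1,\dots,N\},\\
W_n=\{z:\langle z-v_n,v-v_n\rangle\le0\},\qquad v_{n+1}=P_{C_n\cap W_n}v,
\end{cases}\tag{1.2}$$

started at $v_1=v$. Their main theorem is the following.

**Theorem 1.1** ([6, Theorem 3.1]). *Let the $B_i$ be monotone and $L$-Lipschitz, the $T_i$ nonexpansive and $A\ne0$. Suppose that the solution set $\mathcal D$ of the GSFP is nonempty. If $0<\lambda<\|A\|^{-2}$ and $0<\delta<1/L$, then the sequence (1.2) converges strongly to $P_{\mathcal D}v$.*

Later work on split variational inequalities has added inertia and self-adaptive steps, and has admitted pseudomonotone non-Lipschitz operators; see, for example, Owolabi, Alakoya and Mewomo [22]. These are qualitative convergence theorems. For the method of [24], the usual summation of the Fejér inequality gives a residual $\varepsilon$ at one of the first $O(\varepsilon^{-2})$ iterates. Each iteration uses all the operators, although their costs may be very different.

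Finer bounds are known for neighboring problems. For linear equations, the worst-case complexity was found by Nemirovsky [20], and the conjugate gradient method benefits from the distribution of the spectrum [2, 8]. Karmarkar, O'Carroll and Sidford [13, 14] reduced the number of matrix–vector products needed for bilinear games. Their results include composite games under Schatten norm bounds, where proximal steps are not charged. Lan and Ouyang [17] and Kovalev and Borodich [16] separated the costs of the different components of structured variational inequalities and saddle point problems.

In this paper, we strengthen Theorem 1.1 by determining, up to constant factors, which combinations of the three kinds of evaluations suffice for a given accuracy. We assume a known bound $s(k)$ on the singular values of $A$ that satisfies a doubling condition. The choice $s\equiv\|A\|$ is allowed, so no hypothesis is added to Theorem 1.1. Our method converges strongly to $P_{\mathcal D}v$ and attains the residual displayed in the abstract. We also prove the matching worst-case lower bound for deterministic methods in infinite dimensions.

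To our knowledge, this joint bound is new, even for one operator in each space. Its middle term has two consequences when $s(k)$ decays like a power of $k$. First, the *nonlinear* operators in $H_2$ need far fewer than $\varepsilon^{-2}$ evaluations. Second, this saving must be paid for with applications of $A$, so no deterministic method minimizes both counts.

Section 2 contains the tools. Section 3 contains the convergence theorems and the lower bound. Section 4 gives applications. Section 5 works out an example and compares the results with earlier ones.

## 2. PRELIMINARIES

We write $P_K$ for the metric projection onto $K$, $N_K$ for the normal cone, and $t^+=\max\{t,0\}$. The set $\mathcal D$ is closed and convex, since solution sets of continuous monotone variational inequalities are. A *product* is one application of $A$ or $A^*$ to a vector.

The singular values of $A$, which need not be compact, are

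$$\sigma_k(A)=\inf\{\|A-A'\|:\operatorname{rank}A'<k\},\qquad k\ge1.$$

**Definition 2.1.** Let $b\ge1$. A positive nonincreasing sequence $s$ is *$b$-regular* if $s(k)\le b\,s(2k)$ for all $k\ge1$. It is a *majorant* of $A$ if $\sigma_k(A)\le s(k)$ for all $k\ge1$.

**Lemma 2.1.** *Let $s$ be a $b$-regular majorant of $A$, and suppose that $s(k)=1$ for some $k$. On $H_1\times H_2$ define $\mathcal S(x,p)=(A^*p,Ax)$. There is a self-adjoint operator $\Gamma$ such that $0\le\Gamma\le I$, $I-\Gamma$ has finite rank, $\|\Gamma\mathcal S\|\le1$ and $\det\Gamma\ge b^{-4k}$.*

*Proof.* Let $\sigma_1,\dots,\sigma_\nu$, with $\nu<k$, be the singular values exceeding $1$. By the min–max principle for $(A^*A)^{1/2}$ (see [10, Chapter II]), there are orthonormal systems $\{e_i\}$ and $\{e_i'\}$ with

$$Ae_i=\sigma_ie_i',\qquad A^*e_i'=\sigma_ie_i,\qquad\Big\|A-\sum_{i\le\nu}\sigma_i\langle\cdot,e_i\rangle e_i'\Big\|\le1.$$

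Let $\Gamma$ multiply $(e_i,0)$ and $(0,e_i')$ by $1/\sigma_i$ and act as the identity on their orthogonal complement. Then $\Gamma\mathcal S$ interchanges $(e_i,0)$ and $(0,e_i')$. It leaves the complement invariant and has norm at most $1$ there.

For $i\le k$, let $l_i$ be the number of integers $l\ge0$ with $2^li<k$. Then $\sigma_i\le s(i)\le b^{l_i}$ and $\sum_il_i\le\sum_{l\ge0}2^{-l}k=2k$. Hence $\det\Gamma=\prod_{i\le\nu}\sigma_i^{-2}\ge b^{-4k}$. $\square$

We next define the residual. The direction $d_i$ below is that of Tseng's method [25].

**Definition 2.2.** Let $K_1,\dots,K_N$ be nonempty closed convex sets in a Hilbert space $H$, and let $G_i:K_i\to H$ be monotone and $L$-Lipschitz. Put $\Omega=\bigcap_iVI(K_i,G_i)$. For $w\in H$, set

$$u_i(w)=P_{K_i}\Big(w-\frac{G_iP_{K_i}w}{2L}\Big),\qquad\delta_i(w)=w-u_i(w),\qquad d_i(w)=\delta_i(w)-\frac{G_iP_{K_i}w-G_iu_i(w)}{2L},$$

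$$d(w)=\frac1N\sum_id_i(w),\qquad\varrho(w)=\Big(\frac1N\sum_i\|\delta_i(w)\|^2\Big)^{1/2}.$$

Thus $\varrho(w)=0$ if and only if $w\in\Omega$. Computing $d(w)$ and $\varrho(w)$ uses each $G_i$ and each $P_{K_i}$ twice.

**Lemma 2.2.** *For all $w,w'\in H$, the following hold.*

1. *$\|d(w)\|\le\frac32\varrho(w)$ and $|\varrho(w)-\varrho(w')|\le\frac32\|w-w'\|$.*
2. *If $w'\in\Omega$, then $\langle d(w),w-w'\rangle\ge\frac12\varrho(w)^2$.*
3. *$\langle d(w)-d(w'),w-w'\rangle\ge\frac14\varrho(w')^2-9\varrho(w)^2$.*
4. *If $w_n\rightharpoonup w'$ and $\varrho(w_n)\to0$, then $w'\in\Omega$.*

*Proof.* We omit the argument $w$ and use primes for values at $w'$. Since $u_i\in K_i$, we have $\|P_{K_i}w-u_i\|\le\|\delta_i\|$. Hence $\|d_i-\delta_i\|\le\frac12\|\delta_i\|$, and so

$$\|d_i\|\le\tfrac32\|\delta_i\|,\qquad\langle d_i,\delta_i\rangle\ge\tfrac12\|\delta_i\|^2.$$

The map $(w,g)\mapsto w-P_{K_i}(w-g)$ is nonexpansive in each variable. Therefore $\delta_i$ is $\frac32$-Lipschitz, and (1) follows.

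The characterization of the projection gives $d_i\in\frac1{2L}G_iu_i+N_{K_i}(u_i)$. By monotonicity, $\langle d_i-d_i',u_i-u_i'\rangle\ge0$. Consequently,

$$\langle d_i-d_i',w-w'\rangle\ge\langle d_i-d_i',\delta_i-\delta_i'\rangle\ge\tfrac12\|\delta_i\|^2+\tfrac12\|\delta_i'\|^2-3\|\delta_i\|\|\delta_i'\|.$$

If $w'\in\Omega$, then $\delta_i'=d_i'=0$, and averaging over $i$ gives (2). In general, the inequality $3\|\delta_i\|\|\delta_i'\|\le9\|\delta_i\|^2+\frac14\|\delta_i'\|^2$ gives (3). For (4), put $w=w_n$ in (3) and pass to the limit, using $d(w_n)\to0$. $\square$

The following inner loop works in one space and uses no products. It is in the spirit of sliding methods [17].

**Definition 2.3.** In the setting of Definition 2.2, let $c,p\in H$ and let $m\ge3$ be an integer. The *sweep with data $(c,p,m)$* computes

$$w_0=c,\qquad w_{l+1}=w_l-\frac1{16}d(w_l)+\frac{p+c-w_l}{m},\qquad0\le l<m.$$

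It returns the point $y$ and the affine function $\phi$ given by

$$y=\frac1m\sum_{l<m}w_l,\qquad\phi(u)=\frac1{16}\sum_{l<m}\Big(\langle d(w_l),u-w_l\rangle+\frac12\varrho(w_l)^2\Big).$$

**Lemma 2.3.** *The function $\phi$ is nonpositive on $\Omega$. Moreover, there is a number $\Theta\ge0$ such that*

$$\|y-c\|^2\le2\Theta,\qquad\|\nabla\phi-p\|^2\le4\Theta,\tag{2.1}$$

$$\phi(c)+\langle p,y-c\rangle\ge\Theta-\frac3{2m}\|p\|^2,\tag{2.2}$$

$$\frac m{64}\varrho(u)^2+\frac m{16}\langle d(u),y-u\rangle\le-\phi(u)+38\Theta\qquad\forall u\in H.\tag{2.3}$$

*Proof.* The first assertion follows from Lemma 2.2(2). Put

$$\xi_l=w_l-c,\qquad E=\sum_{l<m}\varrho(w_l)^2,\qquad\Theta=\frac12\|y-c\|^2+\frac12\|\xi_m\|^2+\frac E{64}.$$

We have $\xi_0=0$ and $\xi_{l+1}=\xi_l-\eta_l$, where $\eta_l=\frac1{16}d(w_l)+(\xi_l-p)/m$. Summation gives $\nabla\phi-p=-\xi_m-(y-c)$, which yields (2.1).

Summing the identities $\|\xi_{l+1}\|^2-\|\xi_l\|^2=-2\langle\eta_l,\xi_l\rangle+\|\eta_l\|^2$, we obtain

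$$\phi(c)+\langle p,y-c\rangle=\frac12\|\xi_m\|^2+\frac1m\sum_{l<m}\|\xi_l\|^2+\frac E{32}-\frac12\sum_{l<m}\|\eta_l\|^2.$$

By Lemma 2.2(1),

$$\frac12\sum_{l<m}\|\eta_l\|^2\le\frac{27}{2048}E+\frac3{2m^2}\sum_{l<m}\|\xi_l\|^2+\frac3{2m}\|p\|^2.$$

Now (2.2) follows from $\frac{27}{2048}\le\frac1{64}$, $m\ge3$ and $\frac1m\sum_{l<m}\|\xi_l\|^2\ge\|y-c\|^2$.

Finally, apply Lemma 2.2(3) with $(w,w')=(w_l,u)$ and sum over $l$. This gives

$$-\phi(u)\ge\frac m{16}\langle d(u),y-u\rangle+\frac m{64}\varrho(u)^2-\frac{19}{32}E.$$

Since $\frac{19}{32}E\le38\Theta$, we obtain (2.3). $\square$

**Lemma 2.4** (Grünbaum [11]; in this form, [19, Lemma 5.12]). *A probability measure with a log-concave density on a Euclidean space gives mass at least $1/e$ to every closed half-space containing its barycenter.*

Cutting through a barycenter is the idea of the center-of-gravity method [18]. Gaussian-weighted barycenters were used for chasing convex bodies in [3]. The next lemma replaces cuts by hinge penalties. Their multipliers are bounded, which will force the weights in our final average to spread over many iterations.

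**Lemma 2.5.** *Let $z_0$ be a point of a Hilbert space, let $\tau>0$, and let $h_1,\dots,h_J$ be continuous affine functions with gradients $g_1,\dots,g_J$. Put*

$$U_j(z)=\frac{\|z-z_0\|^2}{2\tau^2}+\sum_{i\le j}h_i(z)^+,\qquad U^*=\min U_J.\tag{2.4}$$

*For $1\le j\le J$, let $z_j$ be the barycenter of the probability density proportional to $e^{-U_{j-1}}$ on $z_0+\operatorname{span}\{g_1,\dots,g_{j-1}\}$. In particular, $z_1=z_0$. Assume that $h_j(z_j)=1$ for all $j$. Assume also that there is a self-adjoint $\Gamma$, with $0\le\Gamma\le I$ and $I-\Gamma$ of finite rank, such that*

$$\det\Gamma\ge e^{-J/16},\qquad\tau\|\Gamma g_j\|\le\tfrac1{16}\quad(1\le j\le J).$$

*Then $U^*\ge J/8$, and $\|z_j-z_0\|^2\le4\tau^2U^*$ for all $j$.*

*Proof.* After translation and scaling, $z_0=0$ and $\tau=1$. Let $V$ be spanned by $g_1,\dots,g_J$ and the range of $I-\Gamma$. This finite-dimensional space is invariant under $\Gamma$ and contains the minimizer $z^\circ$ of $U_J$. Let $\gamma$ be the standard Gaussian measure on $V$, and set

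$$Z_j=\int e^{-\sum_{i\le j}h_i^+}\,d\gamma,\qquad d\pi_j=Z_j^{-1}e^{-\sum_{i\le j}h_i^+}\,d\gamma.$$

The log-concave measure $\pi_{j-1}$ is the product of the measure defining $z_j$ and a centered Gaussian measure. Its barycenter is therefore $z_j$. By Lemma 2.4, $\pi_{j-1}\{h_j\ge1\}\ge1/e$, and hence

$$\frac{Z_j}{Z_{j-1}}=\int e^{-h_j^+}\,d\pi_{j-1}\le1-\frac1e\Big(1-\frac1e\Big)<e^{-1/4}.$$

Thus $Z_J\le e^{-J/4}$.

For a lower bound, note that for $\zeta\in V$,

$$U_J(z^\circ+\Gamma\zeta)\le U^*+\langle\Gamma z^\circ,\zeta\rangle+\tfrac12\|\zeta\|^2+\sum_j|\langle\Gamma g_j,\zeta\rangle|.$$

Substitute $z=z^\circ+\Gamma\zeta$ in $Z_J=(2\pi)^{-\dim V/2}\int_Ve^{-U_J(z)}dz$ and apply Jensen's inequality with respect to $\gamma$. We get

$$Z_J\ge\det\Gamma\cdot\exp\Big(-U^*-\sum_j\|\Gamma g_j\|\Big)\ge e^{-U^*-J/8}.$$

The two bounds give $U^*\ge J/8$. They also give $Z_{j-1}\ge Z_J\ge e^{-2U^*}$. By Jensen's inequality again,

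$$e^{\|z_j\|^2}\le\int e^{\langle z_j,z\rangle}\,d\pi_{j-1}(z)\le Z_{j-1}^{-1}e^{\|z_j\|^2/2}.$$

Hence $\|z_j\|^2\le4U^*$. $\square$

## 3. MAIN RESULTS

Throughout this section, $s$ is a $b$-regular majorant of $A$, and $\kappa=1+\lceil64\log b\rceil$. Let $\varrho_1$ and $\varrho_2$ be the functions of Definition 2.2 for the families $(M_i,B_i)$ and $(Q_j,F_j)$. The *residual* of $x\in H_1$ is

$$\rho(x)=\big(s(1)^2\varrho_1(x)^2+\varrho_2(Ax)^2\big)^{1/2}.$$

It vanishes exactly on $\mathcal D$. By Lemma 2.2(1), it is $3s(1)$-Lipschitz.

### 3.1. A barycentric hybrid method for the common split variational inequality problem (CSSVIP)

We replace the extragradient step in (1.2) by a procedure that either finds a nearby point with small residual or separates the current point from $\mathcal D$. The affine functions (3.1) are adapted from projective splitting [9, 1]. The use of multipliers as averaging weights follows the idea of accuracy certificates [21].

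**Procedure $\mathcal P(c,r,k,\mu)$.** The data are $c\in H_1$, $r>0$ and integers $1\le\mu\le k$. Within the procedure, the inner product of $H_2$ is multiplied by $s(k)^{-2}$. Adjoints, gradients and sweeps refer to this inner product. Put

$$J=\kappa k,\qquad m_2=8\mu,\qquad m_1=\Big\lceil\frac{s(1)^2}{s(k)^2}m_2\Big\rceil,\qquad\tau^2=\frac{8r^2}J,\qquad\omega=2^{10}\tau^2,$$

and let $z_0=(c,0)\in H_1\times H_2$. For $j=1,\dots,J$, do the following.

**(a)** Let $z_j=(a_j,p_j)$ be the barycenter determined by $h_1,\dots,h_{j-1}$, as in Lemma 2.5.

**(b)** In $H_1$, perform the sweep with data $(a_j,-A^*p_j,m_1)$, obtaining $y_j^1,\phi_j^1$. In $H_2$, perform the sweep with data $(Aa_j,p_j,m_2)$, obtaining $y_j^2,\phi_j^2$.

**(c)** Define

$$\ell_j(x,p)=\phi_j^1(x)+\phi_j^2(Ax)+\Big\langle p,\ y_j^2-Ay_j^1+\frac4{m_2}p_j\Big\rangle,\tag{3.1}$$

$$\Delta_j=\ell_j(z_j),\qquad h_j=\frac{\omega+\ell_j}{\omega+\Delta_j}.$$

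After these $J$ steps, let $z^\circ$ minimize the function $U_J$ in (2.4). The optimality condition provides numbers $t_j\in[0,1]$ with

$$z^\circ=z_0-\tau^2\sum_jt_j\nabla h_j,\qquad t_jh_j(z^\circ)=h_j(z^\circ)^+.$$

Put $\lambda_j=t_j/(\omega+\Delta_j)$, $\Lambda=\sum_j\lambda_j$ and $\mathcal L=\sum_j\lambda_j\ell_j$.

- If $\mathcal L(z_0)>r\|\nabla\mathcal L\|$, return the *half-space* $C=\{x\in H_1:\mathcal L(x,0)\le0\}$.
- Otherwise, return the *point* $\bar x=\Lambda^{-1}\sum_j\lambda_jy_j^1$.

The outer iteration is a projection scheme of Haugazeau's type [12], as in (1.2), with an adjustable radius. Its free sequence $\{\mu_n\}$ sets the balance between products and evaluations in $H_2$.

**Theorem 3.1.** *Let the $B_i$ and $F_j$ be monotone and $L$-Lipschitz, let $s$ be a $b$-regular majorant of $A$, and suppose that $\mathcal D\neq\emptyset$. Let $v\in H_1\setminus\mathcal D$ and $R=\|v-P_{\mathcal D}v\|$. Choose $\mu_0=1$ and $\mu_{n+1}\in\{\mu_n,2\mu_n\}$ arbitrarily, and put*

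$$\varepsilon_n=\frac{s(2^n)}{\sqrt{2^n\mu_n}}.$$

*Set $v_0=x_0=v$ and $r_0=\rho(v)/(3s(1))$. For $n\ge0$, let $W_n=\{z:\langle z-v_n,v-v_n\rangle\le0\}$, run $\mathcal P(v_n,r_n,2^n,\mu_n)$, and set*

$$(v_{n+1},x_{n+1},r_{n+1})=\begin{cases}(P_{C_n\cap W_n}v,\ x_n,\ 2b\,r_n)&\text{if a half-space }C_n\text{ is returned},\\ (v_n,\ \bar x,\ r_n/2)&\text{if a point }\bar x\text{ is returned}.\end{cases}\tag{3.2}$$

*Then the following hold.*

1. *The sequences $\{x_n\}$ and $\{v_n\}$ converge strongly to $P_{\mathcal D}v$.*
2. *There is an absolute constant $K$ such that $\rho(x_n)\le8Kb^2\varepsilon_nR$ for all $n$. Moreover, $\rho(x_n)=o(\varepsilon_n)$.*
3. *Put $c_0=20\kappa$. Computing $x_0,\dots,x_n$ takes at most $c_02^n$ products, $c_02^n\mu_n$ evaluations of each $F_j$ and $P_{Q_j}$, and $c_0s(1)^2/\varepsilon_n^2$ evaluations of each $B_i$ and $P_{M_i}$.*

The algorithm does not use $R$. The excluded case $v\in\mathcal D$ is recognized by $\rho(v)=0$.

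*Proof.* Steps 1 and 2 concern one run of $\mathcal P(c,r,k,\mu)$ and use the rescaled inner product of $H_2$. Rescaling preserves the projections, monotonicity and Lipschitz constants in $H_2$. It divides $\varrho_2$ and the singular values of $A$ by $s(k)$. In particular, Lemma 2.1 applies with the majorant $s/s(k)$.

**Step 1.** *We have $\Delta_j\ge0$, and the hypotheses of Lemma 2.5 hold.*

Let $\Theta_j^1,\Theta_j^2$ be the numbers given by Lemma 2.3 for the two sweeps. By (3.1),

$$\Delta_j=\big[\phi_j^1(a_j)+\langle-A^*p_j,y_j^1-a_j\rangle\big]+\big[\phi_j^2(Aa_j)+\langle p_j,y_j^2-Aa_j\rangle\big]+\frac4{m_2}\|p_j\|^2.$$

The choice of $m_1$ gives $\|A^*p_j\|^2/m_1\le\|p_j\|^2/m_2$. Hence (2.2) yields

$$\Delta_j\ge\Theta_j^1+\Theta_j^2+\frac{\|p_j\|^2}{m_2}\ge0.\tag{3.3}$$

Thus $h_j$ is well defined and $h_j(z_j)=1$.

Write $\nabla\ell_j=f_j+\mathcal Sf_j'$, where

$$f_j=\Big(\nabla\phi_j^1+A^*p_j,\ \ y_j^2-Aa_j+\frac4{m_2}p_j\Big),\qquad f_j'=\big(a_j-y_j^1,\ \ \nabla\phi_j^2-p_j\big).$$

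By (2.1), (3.3) and $m_2\ge8$,

$$\|f_j\|^2\le4\Theta_j^1+4\Theta_j^2+\frac{32}{m_2^2}\|p_j\|^2\le4\Delta_j,\qquad\|f_j'\|^2\le2\Theta_j^1+4\Theta_j^2\le4\Delta_j.$$

The operator $\Gamma$ of Lemma 2.1 therefore satisfies

$$\tau\|\Gamma\nabla h_j\|\le\frac{4\tau\sqrt{\Delta_j}}{\omega+\Delta_j}\le\frac{2\tau}{\sqrt\omega}=\frac1{16},\qquad\det\Gamma\ge b^{-4k}\ge e^{-J/16}.$$

This proves Step 1. Note that $\Gamma$ is used only in the analysis.

**Step 2.** *A returned half-space $C$ contains $\mathcal D$, and all its points are at distance greater than $r$ from $c$. A returned point satisfies*

$$\|\bar x-c\|\le Kr,\qquad\rho(\bar x)\le K\frac{s(k)}{\sqrt{k\mu}}\,r,\tag{3.4}$$

*where $K\ge1$ is an absolute constant and $\rho$ refers to the original norms.*

Put $g=\nabla\mathcal L$. For $x\in\mathcal D$, Lemma 2.3 gives $\ell_j(x,0)\le0$, so $\mathcal L(x,0)\le0$. If $C$ is returned and $x\in C$, then

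$$\|g\|\|x-c\|\ge\mathcal L(z_0)-\mathcal L(x,0)>r\|g\|.$$

This proves the first assertion.

Suppose now that $\mathcal L(z_0)\le r\|g\|$. Since $\sum_jt_jh_j=\omega\Lambda+\mathcal L$ and $z^\circ=z_0-\tau^2g$, we have

$$U^*=\omega\Lambda+\mathcal L(z_0)-\frac{\tau^2}2\|g\|^2,\qquad\omega\Lambda+\sum_j\lambda_j\Delta_j=\sum_jt_j\le J.\tag{3.5}$$

Lemma 2.5 now gives

$$\frac J8\le U^*\le\omega\Lambda+r\|g\|-\frac{4r^2}J\|g\|^2\le\omega\Lambda+\frac J{16}.$$

Together with (3.5), this implies

$$\omega\Lambda\ge\frac J{16},\qquad U^*\le\frac{17}{16}J,\qquad\|g\|\le\frac Jr,\qquad\mathcal L(z_0)\ge-J.$$

In particular, $\Lambda>0$, so $\bar x$ is defined. Lemma 2.5 also gives $\|z_j-z_0\|\le6r$.

Let a bar denote the average with weights $\lambda_j/\Lambda$. Since $1/\Lambda\le16\omega/J$, we obtain

$$\bar\Delta\le16\omega,\qquad\|\nabla\bar\ell\|\le\frac{16\omega}r,\qquad\bar\ell(z_0)\ge-16\omega,\qquad\text{where }\ \omega=\frac{2^{13}r^2}J.\tag{3.6}$$

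By (2.1) and (3.3), $\|y_j^1-a_j\|^2\le2\Delta_j$. Therefore

$$\|\bar x-c\|\le6r+\sqrt{2\bar\Delta}\le518r.$$

In the rest of this step, $\lesssim$ hides absolute constants. From (3.6),

$$-\bar\ell(\bar x,0)\le-\bar\ell(z_0)+\|\nabla\bar\ell\|\,\|\bar x-c\|\lesssim\frac{r^2}J.\tag{3.7}$$

The second component of $\nabla\bar\ell$ is $\overline{y^2}-A\bar x+4\bar p/m_2$, and (3.3) gives $\|\bar p\|^2\le m_2\bar\Delta$. Since $\mu\le k\le J$,

$$\|\overline{y^2}-A\bar x\|\lesssim\frac rJ+\frac r{\sqrt{Jm_2}}\lesssim\frac r{\sqrt{k\mu}}.\tag{3.8}$$

Apply (2.3) with $u=\bar x$ to the sweeps in $H_1$, and with $u=A\bar x$ to those in $H_2$. Add the two inequalities and average over $j$. The inner product term in $H_1$ vanishes because $\bar x=\overline{y^1}$. Using Lemma 2.2(1) for the other term, we get

$$\frac{m_1}{64}\varrho_1(\bar x)^2+\frac{m_2}{64}\varrho_2(A\bar x)^2\le-\bar\ell(\bar x,0)+38\bar\Delta+\frac{3m_2}{32}\varrho_2(A\bar x)\,\|\overline{y^2}-A\bar x\|.$$

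Here $\varrho_2$ is rescaled. Put $\tilde\rho=\rho(\bar x)/s(k)$. The left side is at least $m_2\tilde\rho^2/64$, and $\varrho_2(A\bar x)\le\tilde\rho$. Thus (3.6)–(3.8) give

$$\tilde\rho^2\lesssim\frac{r^2}{k\mu}+\tilde\rho\,\frac r{\sqrt{k\mu}}.$$

Hence $\tilde\rho\lesssim r/\sqrt{k\mu}$, which proves (3.4).

**Step 3.** *The iteration (3.2) is well defined, $0<r_n\le2bR$, and $r_n\to0$.*

We have $\mathcal D\subset W_0=H_1$. Suppose that $\mathcal D\subset W_n$. If a point is returned, then $W_{n+1}=W_n$. Otherwise $\mathcal D\subset C_n\cap W_n$, so $v_{n+1}$ exists, and the characterization of the projection gives $\mathcal D\subset W_{n+1}$.

Put $x^*=P_{\mathcal D}v$. Both $x^*$ and $v_{n+1}$ lie in $W_n$. Hence

$$\|v_n-v\|^2+\|x^*-v_n\|^2\le R^2,\qquad\|v_n-v\|^2+\|v_{n+1}-v_n\|^2\le\|v_{n+1}-v\|^2.\tag{3.9}$$

Thus $\|v_n-v\|$ is nondecreasing and $\sum_n\|v_{n+1}-v_n\|^2\le R^2$. When a half-space is returned, Step 2 gives $r_n\le\|v_{n+1}-v_n\|$. In both cases,

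$$r_{n+1}\le\max\{r_n/2,\ 2b\|v_{n+1}-v_n\|\}.$$

The Lipschitz bound on $\rho$ gives $0<r_0\le R$, and the assertions follow.

**Step 4.** *Assertion (2) holds.*

We show by induction that

$$\rho(x_n)\le4bK\varepsilon_nr_n.\tag{3.10}$$

For $n=0$, this follows from $\varepsilon_0=s(1)$ and the definition of $r_0$. Note that $\varepsilon_n\le2b\,\varepsilon_{n+1}$. If a half-space is returned, then $x_{n+1}=x_n$ and $\varepsilon_nr_n\le\varepsilon_{n+1}r_{n+1}$. If a point is returned, then (3.4) gives

$$\rho(x_{n+1})\le K\varepsilon_nr_n\le4bK\varepsilon_{n+1}r_{n+1}.$$

So (3.10) holds, and Step 3 yields (2).

**Step 5.** *$v_n\to x^*$ and $x_n\to x^*$.*

Since $r_n\to0$, the set $\mathcal N$ of indices at which a point is returned is infinite. Along $\mathcal N$, we have $\|x_{n+1}-v_n\|\le Kr_n\to0$ and $\rho(x_{n+1})\to0$. Hence $\rho(v_n)\to0$ along $\mathcal N$.

Let $z$ be a weak cluster point of the bounded sequence $\{v_n\}_{n\in\mathcal N}$. Lemma 2.2(4), applied in both spaces, shows that $z\in\mathcal D$. Therefore

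$$R\le\|z-v\|\le\lim_n\|v_n-v\|.$$

The first inequality in (3.9) now gives $v_n\to x^*$. Consequently, $x_{n+1}\to x^*$ along $\mathcal N$. Since $x_{n+1}=x_n$ for $n\notin\mathcal N$, the whole sequence converges.

**Step 6.** *Assertion (3) holds.*

One step of $\mathcal P$ uses the four products $Aa_j$, $A^*p_j$, $Ay_j^1$ and $A^*\nabla\phi_j^2$. It evaluates each $F_j$ and $P_{Q_j}$ at most $16\mu$ times. It evaluates each $B_i$ and $P_{M_i}$ at most $2m_1\le18\mu s(1)^2/s(k)^2$ times. All other operations involve only affine functions already computed.

The first $n$ runs have fewer than $\kappa2^n$ steps in total, and in each of them $\mu\le\mu_n$ and $s(k)\ge s(2^n)$. Adding the cost of $\rho(v)$ gives (3). $\square$

### 3.2. The method for the generalized split feasibility problem (GSFP)

**Theorem 3.2.** *Let $M_i$, $B_i$, $T_i$, $A$ and $\mathcal D\ne\emptyset$ be as in Theorem 1.1, and let $v\notin\mathcal D$. Let $s$ be any $b$-regular majorant of $A$, for instance $s\equiv\|A\|$. Apply (3.2) with $Q_i=H_2$ and $F_i=\frac L2(I-T_i)$. Then $x_n\to P_{\mathcal D}v$ strongly, and*

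$$s(1)^2\varrho_1(x_n)^2+\frac1{16N}\sum_{i=1}^N\|Ax_n-T_iAx_n\|^2\le(8Kb^2\varepsilon_nR)^2.$$

*The counts of Theorem 3.1(3) hold with $T_i$ in place of $F_i$.*

*Proof.* Each $F_i$ is monotone and $L$-Lipschitz, and its zeros are the fixed points of $T_i$. In Definition 2.2 we have $\delta_i(w)=\frac14(w-T_iw)$. Apply Theorem 3.1. $\square$

### 3.3. Optimality of the trade-off

For positive integers $n_A,n_F,n_B$, put

$$\mathcal E=\frac{s(n_A)}{n_A}+\frac{s(\min\{n_A,n_F\})}{\sqrt{n_F}}+\frac{s(1)}{\sqrt{n_B}}.$$

A *deterministic method with budgets $(n_A,n_F,n_B)$* knows $v$, $L$ and $s$. Whatever answers it receives, it uses at most $n_A$ products, $n_F$ evaluations of each $F_j$ and $P_{Q_j}$, and $n_B$ evaluations of each $B_i$ and $P_{M_i}$. Its queries and its output may be arbitrary functions of the earlier answers.

**Theorem 3.3.** *For every $b\ge1$ there are constants $c_b,C_b>0$ such that the following hold for every $b$-regular sequence $s$ and all budgets.*

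1. *There are a sequence $\{\mu_n\}$ and an index $n$, depending only on $s$ and the budgets, with the following property. For every problem covered by Theorem 3.1, the iterate $x_n$ is computed within the budgets and satisfies $\rho(x_n)\le C_b\,\mathcal ER$.*
2. *Let $H_1=H_2=\ell^2$, $N_1=N_2=1$, $M_1=Q_1=\ell^2$ and $v=0$. For every deterministic method with these budgets, there is a problem with majorant $s$, $\mathcal D\ne\emptyset$ and $R\le1$ on which the output $x$ satisfies $\rho(x)\ge c_b\,\mathcal E$. One may take $B_1=\frac L2(I-S)$ and $F_1=\frac L2(I-T)$ with $S$ and $T$ nonexpansive.*

*Proof.* In this proof, $\lesssim$ hides constants depending only on $b$.

**Step 1.** *Proof of (1).*

If one of the budgets is smaller than $c_0$, then $s(1)\lesssim\mathcal E$. In that case $x_0=v$ suffices, because $\rho(v)\le3s(1)R$.

Otherwise, put $q=\min\{n_A,n_F\}$. Let $2^t$ be the largest power of two not exceeding $q/c_0$. Let $\mu$ be the largest power of two not exceeding $\min\{2^t,n_F/(c_02^t)\}$, and set $\mu_n=\min\{2^n,\mu\}$. By Theorem 3.1(3), every $x_n$ with $n\le t$ respects the first two budgets. By regularity,

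$$\varepsilon_t\lesssim s(q)\Big(\frac1q+\frac1{\sqrt{n_F}}\Big)\lesssim\mathcal E.$$

Let $n\le t$ be the largest index with $c_0s(1)^2/\varepsilon_n^2\le n_B$; the index $0$ has this property. Then $x_n$ respects the third budget too. If $n<t$, then

$$\varepsilon_n\le2b\,\varepsilon_{n+1}\le2b\sqrt{c_0}\,\frac{s(1)}{\sqrt{n_B}}.$$

In either case $\varepsilon_n\lesssim\mathcal E$, and Theorem 3.1(2) applies.

For (2), it suffices to treat the three terms of $\mathcal E$ separately. We use the resisting-oracle technique of [20]. For operators of the stated form,

$$16\rho(x)^2=s(1)^2\|x-Sx\|^2+\|Ax-TAx\|^2.$$

Fix a unit vector $e\in\ell^2$.

**Step 2.** *Let $k\ge1$, let $\beta>0$, and let $X\subset e^\perp$ be a subspace of dimension $3k$. Consider a deterministic rule that evaluates a map at most $k-1$ times and then outputs a point. There is a nonexpansive map $\Psi:\ell^2\to\ell^2$ with a fixed point $p\in X$, $\|p\|=\beta$, for which the output $q$ satisfies $\langle\Psi q,e\rangle=\beta/\sqrt{8k}$.*

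We add one scalar component to a shift contraction of the kind used in [20, 23]. Put $\theta=(1-\frac1{2k})^{1/2}$, and choose $a>0$ with $a^2\sum_{i<2k}\theta^{2i}=\beta^2$. We may assume that there are exactly $k-1$ queries $q_1,\dots,q_{k-1}$. Call the output $q_k$.

Choose a unit vector $e_0\in X$. When $q_j$ is presented, choose a unit vector $e_j\in X$ orthogonal to $e_0,\dots,e_{j-1}$ and to $q_1,\dots,q_j$. Give the answer

$$ae_0+\theta\sum_{i<j}\langle q_j,e_i\rangle e_{i+1}+\frac\beta{\sqrt{8k}}\,e.\tag{3.11}$$

At the end, extend the orthonormal system to $e_0,\dots,e_{2k-1}$ by vectors of $X$ orthogonal to all the $q_j$. Each choice is subject to fewer than $3k$ linear conditions, so it is possible. Define

$$p=a\sum_{i=0}^{2k-1}\theta^ie_i,\qquad\Psi y=ae_0+\theta\sum_{i=0}^{2k-2}\langle y,e_i\rangle e_{i+1}+\frac{\min\{\|y-p\|,\beta/2\}}{\sqrt{2k}}\,e.$$

Then $\Psi p=p$ and $\|p\|=\beta$. The map is nonexpansive because $e\perp X$ and $\theta^2+\frac1{2k}=1$.

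Each $q_j$ is orthogonal to $e_i$ for $i\ge j$. Since $\theta^{2k}\ge\frac12$,

$$\|q_j-p\|^2\ge a^2\sum_{i=k}^{2k-1}\theta^{2i}=\frac{\theta^{2k}}{1+\theta^{2k}}\beta^2\ge\frac{\beta^2}3.$$

Hence $\Psi q_j$ equals (3.11) for every $j\le k$. This proves Step 2.

**Step 3.** *The middle term.*

Take $S=I$ and put

$$k=n_F+1,\qquad\nu=\min\{n_A+2,3k\},\qquad\beta=s(\nu).$$

Fix $X$ as in Step 2. Run the method while answering all products with the self-adjoint operator $A_0=\beta P_X$. If its output is $x$, regard $A_0x$ as the output of the rule in Step 2. We obtain $T=\Psi$ and $p$.

Let $Y\subset X$ be spanned by $p$, by $P_Xx$, and by the projections onto $X$ of all vectors submitted for a product. Then $\dim Y\le\nu$, so $s$ is a majorant of $A=\beta P_Y$. The operators $A=A^*$ and $A_0$ agree on $x$ and on all submitted vectors. The method therefore has the same run and the same output on the problem $(A,S,T)$.

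The unit vector $p/\beta$ lies in $\mathcal D$. Since $Ax\perp e$,

$$4\rho(x)\ge|\langle TAx,e\rangle|=\frac{s(\nu)}{\sqrt{8(n_F+1)}}\ge\frac{s(\min\{n_A,n_F\})}{4b^3\sqrt{n_F}}.$$

The last inequality uses $\nu\le8\min\{n_A,n_F\}$.

**Step 4.** *The last term.*

Take $A=s(1)\langle\cdot,e\rangle e$ and $T=0$. Apply Step 2 with $k=n_B+1$ and $\beta=1$, and let $S=\Psi$. The unit vector $p$ lies in $\mathcal D$. With $\xi=\langle x,e\rangle$,

$$16\rho(x)^2\ge s(1)^2\Big[\Big(\xi-\frac1{\sqrt{8k}}\Big)^2+\xi^2\Big]\ge\frac{s(1)^2}{16(n_B+1)}.$$

**Step 5.** *The first term.*

This is the classical obstruction for linear equations [20], which we recall. Put $n=n_A$, $\nu=2n+3$ and $\beta=s(\nu)$. Take $S=I$, fix a unit vector $e_0$, and let $T$ be the constant map with value $\beta e_0/\sqrt\nu$.

We may assume that exactly $n$ vectors $q_1,\dots,q_n$ are submitted for products. Let $q_{n+1}=x$ be the output. When $q_j$ is presented, choose orthonormal vectors $e_j,e_{-j}$ orthogonal to the earlier $e_i$ and to $q_1,\dots,q_j$. Define an orthogonal operator $O$ by

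$$Oe_i=e_{i+1}\quad(-n-1\le i\le n),\qquad Oe_{n+1}=-e_{-n-1},$$

and let $O$ be the identity on the orthogonal complement of these vectors. The operator $A=\frac\beta2(I-O)$ has rank at most $\nu$ and norm at most $\beta$, so $s$ is a majorant of it. Moreover,

$$Aq_j=\frac\beta2\sum_{|i|<j}\langle q_j,e_i\rangle(e_i-e_{i+1}),\qquad A^*q_j=\frac\beta2\sum_{|i|<j}\langle q_j,e_i\rangle(e_i-e_{i-1}).$$

Each answer is therefore available when it is requested.

The unit vector $\nu^{-1/2}\big(\sum_{i\ge0}e_i-\sum_{i<0}e_i\big)$ is mapped by $A$ to $\beta e_0/\sqrt\nu$, so it lies in $\mathcal D$. On the other hand, $Ax$ is orthogonal to the unit vector $u=\nu^{-1/2}\sum_ie_i$. Thus

$$4\rho(x)\ge|\langle Ax-TAx,u\rangle|=\frac{s(2n+3)}{2n+3}\ge\frac{s(n_A)}{5b^3n_A}.$$

Steps 3–5 prove (2). $\square$

## 4. APPLICATIONS

We apply Theorem 3.1 to equilibrium and minimization problems. In this section, the $B_i$ are monotone and $L$-Lipschitz, $s$ is a $b$-regular majorant of $A$, and $\Omega_1=\bigcap_iVI(M_i,B_i)$. As before, $v\notin\mathcal D$ and $R=\|v-P_{\mathcal D}v\|$.

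Let $\mathcal G_j:Q_j\times Q_j\to\mathbb R$ satisfy the following conditions for all $x,y,z\in Q_j$:

- $\mathcal G_j(x,x)=0$ and $\mathcal G_j(x,y)+\mathcal G_j(y,x)\le0$;
- $\limsup_{t\downarrow0}\mathcal G_j(x+t(z-x),y)\le\mathcal G_j(x,y)$;
- $\mathcal G_j(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(\mathcal G_j)=\{x\in Q_j:\mathcal G_j(x,y)\ge0\ \ \forall y\in Q_j\}$. The resolvent $T_j$ sends $w\in H_2$ to the point $z\in Q_j$ such that $\mathcal G_j(z,y)+\langle y-z,z-w\rangle\ge0$ for all $y\in Q_j$. Each evaluation of $T_j$ solves an auxiliary equilibrium problem, so it is natural to keep their number small.

**Theorem 4.1.** *Suppose that $\mathcal D=\{x\in\Omega_1:Ax\in\bigcap_jEP(\mathcal G_j)\}$ is nonempty. Apply (3.2) with the pairs $(H_2,\frac L2(I-T_j))$ in the range space and with $\mu_n\equiv1$. Then $x_n\to P_{\mathcal D}v$ strongly. Computing $x_n$ takes at most $c_02^n$ evaluations of each resolvent, and*

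$$\Big(\frac1{N_2}\sum_j\|Ax_n-T_jAx_n\|^2\Big)^{1/2}\le32Kb^2\,\frac{s(2^n)}{2^{n/2}}\,R.$$

*Proof.* By Combettes and Hirstoaga [7, Lemma 2.12], $T_j$ is everywhere defined, single-valued and firmly nonexpansive, and its fixed point set is $EP(\mathcal G_j)$. Apply Theorem 3.1 as in the proof of Theorem 3.2. $\square$

**Theorem 4.2.** *Let $f_j:H_2\to\mathbb R$ be convex with $L$-Lipschitz gradients. Suppose that $\mathcal D=\{x\in\Omega_1:Ax\in\bigcap_j\operatorname{Argmin}_{Q_j}f_j\}$ is nonempty. Then all the conclusions of Theorem 3.1 hold for (3.2) with $F_j=\nabla f_j$.*

*Proof.* The gradient $\nabla f_j$ is monotone, and $\operatorname{Argmin}_{Q_j}f_j=VI(Q_j,\nabla f_j)$. $\square$

We do not claim that the bounds are optimal within these two subclasses.

## 5. AN EXAMPLE AND DISCUSSION

**Example 5.1.** Let $s(k)=k^{-a}$ with $a\ge0$, and let $0<\varepsilon<1$. By Theorem 3.3, the following conditions are necessary and sufficient for a deterministic worst-case guarantee $\rho(x)\le\varepsilon R$, up to constants depending on $a$:

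$$n_A\gtrsim\varepsilon^{-1/(1+a)},\qquad n_F\gtrsim\varepsilon^{-2/(1+2a)},\qquad n_A^{2a}\,n_F\gtrsim\varepsilon^{-2},\qquad n_B\gtrsim\varepsilon^{-2}.$$

The two extreme choices in (3.2) have the following costs.

| Choice | Products | Evaluations in $H_2$ | Evaluations in $H_1$ |
|---|---|---|---|
| $\mu_n=2^n$ | $O(\varepsilon^{-1/(1+a)})$ | $O(\varepsilon^{-2/(1+a)})$ | $O(\varepsilon^{-2})$ |
| $\mu_n=1$ | $O(\varepsilon^{-2/(1+2a)})$ | $O(\varepsilon^{-2/(1+2a)})$ | $O(\varepsilon^{-2})$ |

For $a>0$ we have $\frac{2a}{1+a}+\frac2{1+2a}<2$. The third condition then prevents the smallest orders of $n_A$ and $n_F$ from being attained together.

For instance, the integration operator $(Ax)(t)=\int_0^tx(u)\,du$ on $L^2(0,1)$ has $\sigma_k(A)=\frac2{(2k-1)\pi}\le\frac1k$. For this operator, the method attains

$$(n_A,n_F)=\big(O(\varepsilon^{-\vartheta}),\ O(\varepsilon^{-2+2\vartheta})\big)\qquad\text{for every }\vartheta\in[\tfrac12,\tfrac23].$$

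**Discussion.** Our theorems compare with earlier results as follows.

1. Theorem 3.2 has the hypotheses and the limit of Theorem 1.1. It adds a residual bound for every $x_n$, with constants independent of the dimensions and of the number of operators. The residual is a root mean square over each family.
2. The split variational inequality theorems of [6] require inverse strongly monotone operators on all of $H_2$. Theorem 3.1 requires only monotone Lipschitz operators on the sets $Q_j$.
3. The spectral bounds in [2, 8, 13] concern products. Here the singular values also reduce the number of nonlinear evaluations in $H_2$, and Theorem 3.3 determines the price of this reduction. There is no such worst-case saving in $H_1$, since Step 4 of its proof uses an operator $A$ of rank one.

The results concern numbers of evaluations. The barycenters are integrals in growing finite dimension, and the constants are large, so we make no claim about running time. The method needs $L$ and $s$, and it does not cover the pseudomonotone setting of [22]. The lower bound is for deterministic methods, in the worst case over all $A$ with the given majorant.
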